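# Subsidizing Sequential Search without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privately informed firms can compete for a consumer's attention by paying part of her inspection cost. Candelas, Immorlica and Lucier (2026) show that a D1 refinement selects one outcome among the symmetric pure-strategy equilibria of a market with identical firms. We admit asymmetric and mixed equilibria and let firms differ. We exclude loss-making subsidies and let the consumer order free inspections by expected quality. Suppose she has a private outside option with full support, which is nonzero with arbitrarily small probability. With identical firms, the refined outcome is then unique for every atomless full-support prior, and it converges to the known outcome as that probability vanishes. Without the outside option, some priors admit a continuum of asymmetric refined outcomes. With it, existence and uniqueness extend to any number of firms with different priors, inspection costs and subsidy prices, provided the priors satisfy a regularity condition and full reimbursement is sufficiently expensive.

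## 1 Introduction

Sellers pay to be looked at. A vendor funds a pilot study, or a merchant covers the computation that a shopping agent spends on its catalog. The payment makes inspection cheaper and suggests that the seller expects to pass. But the buyer usually knows who is paying. She may read the same offer differently when it comes from different sellers, and the sellers themselves are rarely alike.

Candelas, Immorlica and Lucier (2026), henceforth CIL, introduce a model of this competition. Each firm knows its probability of matching the consumer and posts a subsidy, after which she searches sequentially. Their main result (Theorem 2) is that forward induction leaves a single outcome, with a *step–increasing–step* form: low types are ignored, intermediate types reveal themselves, and high types make inspection free. The theorem assumes that firms are identical, that they use one pure strategy, and that the consumer treats them exchangeably.

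We drop all three assumptions and ask three questions. Do subsidies still sort firms? Is the selected outcome unique among all equilibria? Does uniqueness extend to firms that differ?

Section 2 sets up the model. We exclude loss-making subsidies, and we ask the consumer to take free inspections in order of expected quality, a requirement that has no force under symmetry. We also allow her a private outside option. We call outside options *dispersed* if they have full support. A dispersed market can coincide with that of CIL with probability arbitrarily close to one.

Section 3 answers the first question. With dispersed outside options, every refined equilibrium has the step–increasing–step form, and any two identical firms behave identically (Theorem 1).

Section 4 answers the second. With identical firms and dispersed outside options, there is exactly one refined outcome, for every atomless full-support prior (Theorem 2). In CIL's own market, a refined equilibrium yields their outcome if and only if no firm pools at an inspected partial subsidy. For this it is enough that each firm shares its possibly mixed strategy with one rival. Some such hypothesis is needed: for every $n\ge2$, that market has a continuum of refined outcomes under some priors (Proposition 1).

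Section 5 answers the third. Suppose outside options are dispersed and equal zero with positive probability. If priors are regular and full reimbursement is sufficiently expensive, a refined outcome exists and is unique for any number of heterogeneous firms (Theorem 3). Section 6 concludes, and the appendices contain the remaining proofs.

**Relation to the literature.** The closest work is CIL. The model, the symmetric outcome without an outside option, and the strategy of breaking pools by small upward deviations are theirs. The consumer's problem is that of Weitzman (1979).

The refinement comes from Cho and Kreps (1987) and Banks and Sobel (1987). With one sender, Cho and Sobel (1990) and Ramey (1996) show that D1 leads to the least-cost separation of Riley (1979), apart from pooling at a highest signal. Lemma 1 and the construction in Lemma 4 adapt this logic. With competing senders, DeMarzo, Kremer and Skrzypacz (2005) apply D1 to symmetric equilibria of informal auctions, and Frankel and Kartik (2026) measure waste in signaling tournaments, including asymmetric ones. Our difficulty is that each sender's reward depends on strategies of its rivals that need not resemble its own.

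A further strand concerns uniqueness in auctions. Chawla and Hartline (2013) exclude asymmetric equilibria of symmetric rank-based auctions by comparing two bidders' payoffs at the same value, and Lemma 3 borrows that idea. Maskin and Riley (2003) and Lebrun (2006) treat asymmetric first-price auctions. In these papers a fixed rule ranks the bids, whereas here the ranking depends on beliefs. Our proof for heterogeneous firms sums one inequality per player, as in Rosen (1965) and Lasry and Lions (2007). The inequality itself was suggested by the energy method of Friedrichs (1958).

## 2 Environment

There are $n\ge2$ firms. Firm $j$ privately observes its type $t_j$, the probability that its product matches. Types and matches are independent across firms, and $t_j$ has an atomless distribution $F_j$ with support $[0,1]$. A match is worth $u>0$ to the consumer and $1$ to the firm. Search ends at the first match.

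Inspecting firm $j$ costs $c_j>0$. A subsidy $s\in[0,c_j]$ lowers this cost to $c_j-s$ and costs the firm $p_js$ upon inspection, where $p_j>0$. We call $(F_j,c_j,p_j)$ the firm's *primitives* and write
$$\underline t_j=\frac{p_jc_j}{1+p_ju},\qquad H_j(t)=1-\int_t^1x\,dF_j(x).$$
As in CIL, $\underline t_j<1$. Note that $c_j-\underline t_j/p_j=u\underline t_j$, and that $H_j$ is positive, continuous and strictly increasing. We drop subscripts when discussing one firm. Monotonicity is weak unless we say "strictly."

A consumer who finds no match receives an outside option $\omega\in[0,u)$. It is privately known, independent of everything else, and has no atom except possibly at $0$. Let $W(k)=\Pr(u-\omega\ge k)$. Then $W$ is continuous on $[0,u]$ with $W(0)=1$, and we assume $W(k)>0$ for $k<u$.

The *benchmark* is CIL's case $\omega\equiv0$. Outside options are *dispersed* if $W$ is strictly decreasing on $[0,u]$. For example, $\omega$ may be uniform with probability $\varepsilon$ and zero otherwise.

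**Timing.** Firms post subsidies simultaneously. The consumer sees them and $\omega$, and then chooses which firms to inspect and in what order.

### 2.1 Strategies

All players may randomize. A subsidy with $ps>t$ loses money whenever it is collected, so it is weakly dominated by $s=0$. We delete such offers. Thus type $t$ chooses $s\le\min\{c,t/p\}$, and the belief $\mu_j(s)$ about firm $j$ is supported on $[p_js,1]$.

CIL also discard negative-margin types from beliefs, in their appendix. A restriction of this kind is needed even under symmetry, because type $0$ loses nothing from an offer that is ignored.

As in CIL, beliefs are independent across firms and $\mu_j$ depends only on firm $j$'s offer. Strategies, beliefs and tie-breaking may all depend on a firm's identity.

### 2.2 Equilibrium Concept

Let $q_j(s)$, the firm's *attention*, be the probability that firm $j$ is inspected if it offers $s$. In an *equilibrium*, every type maximizes $(t-p_js)q_j(s)$, the consumer searches optimally after every subsidy profile, and $\mu_j$ is a conditional distribution of $t_j$ given $s_j$.

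Write $U_j(t)$ for equilibrium profit. Two equilibria have the same *outcome* if almost every type of each firm receives the same attention and, when this is positive, offers the same subsidy.

Let $\tau_j(s)$ be the mean of $\mu_j(s)$, and call $k_j(s)=(c_j-s)/\tau_j(s)$ the *cost per match*. Weitzman's index is $u-k_j$. An optimal consumer therefore inspects in increasing order of $k_j$, includes firms with $k_j<u-\omega$, and omits firms with $k_j>u-\omega$. Her plans after a firm that she is sure will match are unrestricted, but rivals' posteriors are almost surely below one. Resolving all ties against firm $j$, or all in its favor, gives
$$a_j(k_j(s)+)\le q_j(s)\le a_j(k_j(s)),\qquad a_j(k):=W(k)\prod_{i\ne j}\Big(1-\mathbb E\big[t_i\mathbf 1\{k_i(s_i)<k\}\big]\Big).\tag{1}$$
The function $a_j$ is decreasing, positive below $u$ and zero above $u$.

### 2.3 Equilibrium Refinement

For $t\ge ps$, the attention that type $t$ needs to make $s$ worthwhile is
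$$\theta(t,s)=\inf\{q\ge0:(t-ps)q\ge U(t)\}.$$

**Definition 1.** An equilibrium is *refined* if it satisfies two conditions.

- **(R1)** If type $t$ of a firm would strictly gain from offering $s$ under some belief at $s$ and some optimal response, then $\mu(s)$ gives probability zero to the types $t'$ with $\theta(t',s)>\theta(t,s)$.
- **(R2)** Among firms that offer a full subsidy, the consumer inspects those with higher $\tau_j$ first.

Condition (R1) holds automatically when $\mu(s)$ is carried by types that choose $s$, since then $\theta(t',s)\le q(s)\le\theta(t,s)$. At other subsidies it follows from D1 and from CIL's refinement, since $t$ strictly gains whenever $t'$ weakly gains.

In every equilibrium that we construct, the belief at an unused subsidy sits on a minimizer of $\theta(\cdot,s)$. Such a belief passes D1 itself. The attainable attention levels at $s$ form an interval containing $q(s)$. So if any type can weakly gain, some response leaves the minimizer indifferent and no type strictly better off.

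Condition (R2) resolves an indifference in favor of a shorter search. It holds in every symmetric equilibrium, and it is vacuous if all $p_jc_j>1$.

## 3 Subsidy Sorting without Symmetry

What remains of the step–increasing–step pattern when the consumer can tell firms apart? The only obstacle is an *interior pool*: a subsidy $s<c$ that a firm offers with positive probability and that receives positive attention.

**Definition 2.** A policy $\sigma$ is *step–increasing–step* (SIS) with upper cutoff $\bar t\in(\underline t,1]$ if:

- it is zero on $[0,\underline t]$;
- it is left-continuous and strictly increasing on $(\underline t,\bar t]$, with $\underline t<p\sigma(t)<t$;
- it equals $c$ on $(\bar t,1]$.

A firm *plays* $\sigma$ if almost every type above $\underline t$ follows it and types below $\underline t$ receive no attention.

**Theorem 1 (Sorting).** *Fix arbitrary primitives and a refined equilibrium.*

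1. *There is no interior pool if outside options are dispersed, or if every firm has a rival with the same primitives and the same strategy.*
2. *If there is no interior pool, every firm plays an SIS policy. Firms with the same primitives have the same profit function and play the same policy.*

Part 1 rests on Lemma 1 below. Part 2 is the combination of Lemmas 2 and 3.

### 3.1 Profits and Credible Deviations

Profit $U(t)=\sup_s(t-ps)q(s)$ is convex, increasing and $1$-Lipschitz, with $U(0)=0$. Let $U'$ be its *left* derivative and $t_0$ its largest zero. For $t>t_0$, define $\sigma(t)$ by
$$U(t)=(t-p\sigma(t))\,U'(t).\tag{2}$$
Thus $p\sigma(t)$ is the horizontal intercept of the left tangent at $t$. By convexity, $t_0\le p\sigma(t)<t$, and $\sigma$ is left-continuous and increasing, strictly so where $U'$ is strictly increasing. Also $(\ln U)'=1/(t-p\sigma)$.

An optimal subsidy defines a line that supports $U$. Hence every type $t>t_0$ at which $U$ is differentiable offers $\sigma(t)$ and receives attention $U'(t)$. Types below $t_0$ offer less than $t_0/p$, and any such offer receives no attention because $U(t_0)=0$. The profit functions therefore determine the outcome.

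**Lemma 1.** *In a refined equilibrium, each firm satisfies the following.*

1. $t_0\le\underline t$.
2. *If $t>t_0$ and $\sigma(t)\le s<c$, then $U(t)\ge(t-ps)\,a\big((c-s)/t\big)$.*
3. *If the firm offers $c$ with probability zero, then $U(t)\ge t-pc$ for all $t$.*

Part 2 says that a firm that raises its subsidy is credited with at least its true type. The best type in a pool can therefore improve its reputation at negligible cost. With dispersed outside options, this always attracts more consumers.

### 3.2 Attention under Separation

For a profile of SIS policies, $t\in(\underline t_j,\bar t_j]$ and $k\in[0,u]$, define
$$\kappa_j(t)=\frac{c_j-\sigma_j(t)}{t},\qquad \phi_j(k)=\underline t_j+\big|\{t:\kappa_j(t)\ge k\}\big|,\qquad A_j(k)=W(k)\prod_{i\ne j}H_i(\phi_i(k)),\tag{3}$$
where $|\cdot|$ is Lebesgue measure. The function $\kappa$ is strictly decreasing and tends to $u$ as $t\downarrow\underline t$. Its inverse $\phi$ is continuous and decreasing, with $\phi(\kappa(t))=t$, $\phi(0)=\bar t$ and $\phi(u)=\underline t$.

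A firm known to be of type $t$ that offers cost per match $k$ earns the margin
$$m(t,k)=t-pc+pkt.$$

**Lemma 2.** *In a refined equilibrium without interior pools, every firm plays an SIS policy, and for all $t\in(\underline t,\bar t]$,*
$$U'(t)=A(\kappa(t)),\qquad U(t)=m(t,\kappa(t))\,A(\kappa(t)),\tag{4}$$
$$U(t)\ge m(t,k)\,A(k)\quad\text{for }0\le k\le\kappa(t).\tag{5}$$

**Lemma 3.** *In such an equilibrium, two firms with the same primitives have the same profit function.*

A firm cannot in general copy a rival's reputation by copying its subsidy. The proof of Lemma 3 finds one type at which it can, namely a type where the rival's advantage peaks.

## 4 Equilibrium Uniqueness with Identical Firms

We first construct the separating schedule and then attach the pool at the full subsidy. We then show when the refinement selects the resulting outcome, and when it does not.

### 4.1 Least-Cost Separation

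An *attention schedule* is a continuous function $B:[\underline t,1]\times[0,u]\to[0,1]$ that is increasing in $t$, decreasing in $k$, and positive for $k<u$. Put $\Pi=mB$.

A pair $(V,\kappa)$, with $\kappa:(\underline t,z]\to[0,u]$ decreasing and left-continuous, is a *least-cost solution* on $[\underline t,z]$ if, for all $t\in(\underline t,z]$,
$$V(t)=\int_{\underline t}^tB(x,\kappa(x))\,dx\le\Pi(t,\kappa(t)),\qquad V(t)\ge\Pi(t,k)\ \text{ for }0\le k<\kappa(t).\tag{6}$$
Such a $V$ is convex. By continuity, $V(t)=\Pi(t,\kappa(t))$ whenever $\kappa(t)>0$.

**Lemma 4.**

1. *Every attention schedule has a least-cost solution on $[\underline t,1]$, and $V>0$ above $\underline t$.*
2. *If $B\le\gamma\tilde B$, then their least-cost solutions satisfy $V\le\gamma\tilde V$ wherever both are defined. In particular, $V$ is unique.*

### 4.2 Pooling at the Cap

Now let all firms have primitives $(F,c,p)$. Suppose the types above $z$ offer $c$ and all receive the same attention. Some free firm makes the sale with probability $1-H(z)^n$, so that attention is
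$$q^{\rm pool}(z)=\frac{1-H(z)^n}{n(1-H(z))}=\frac1n\sum_{i=0}^{n-1}H(z)^i.\tag{7}$$
The last expression is strictly increasing, is at least $H(z)^{n-1}$, and equals $1$ at $z=1$.

**Definition 3.** Let $(V,\kappa)$ be a least-cost solution for $B(t,k)=W(k)H(t)^{n-1}$. Let $t^*$ be the first $t>\underline t$ with $(t-pc)q^{\rm pool}(t)\ge V(t)$, or $t^*=1$ if there is none. The *reasonable outcome* has subsidies and profits
$$\big(\sigma^*(t),U^*(t)\big)=\begin{cases}(0,\ 0),&t\le\underline t,\\ \big(c-t\kappa(t),\ V(t)\big),&\underline t<t\le t^*,\\ \big(c,\ (t-pc)q^{\rm pool}(t^*)\big),&t>t^*.\end{cases}$$

In the benchmark, $V(t)=\int_{\underline t}^tH(x)^{n-1}dx$, and this is the outcome of CIL's reasonable equilibrium. (Their formula for $\underline t$ takes $u=1$.) We write $U^0$ for the benchmark profit function.

### 4.3 Equilibrium Selection

**Theorem 2 (Identical firms).** *Let $n\ge2$ firms have the same primitives.*

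1. *Some refined equilibrium induces the reasonable outcome. A refined equilibrium induces it if and only if it has no interior pool. In particular, it does so if every firm shares its strategy with at least one rival.*
2. *If outside options are dispersed, every refined equilibrium, including any asymmetric or mixed one, induces the reasonable outcome.*
3. *If $\Pr(\omega>0)\le\varepsilon<1$, then $(1-\varepsilon)U^0\le U^*\le U^0$.*

Part 1, applied to symmetric pure equilibria of the benchmark, is CIL's Theorem 2 under the convention of Section 2.1. Parts 2 and 3 derive the symmetry that CIL assume. Any amount of dispersion leaves one outcome. As dispersion vanishes, its profits converge to $U^0$, and by convexity so do the subsidies and attention of almost every type.

### 4.4 Multiplicity in the Benchmark

Part 2 of Theorem 2 is false without dispersion.

**Proposition 1.** *In the benchmark, for every $n\ge2$ and every $(c,p,u)$, there is an atomless full-support common prior with a continuum of asymmetric refined outcomes.*

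In these equilibria each firm pools at its own subsidy, and the consumer visits subsidizing firms in a fixed order. A small increase in a subsidy is attributed to the best type. The improvement in reputation is nevertheless too small to overtake the next firm, so it earns nothing.

## 5 Equilibrium Uniqueness with Heterogeneous Firms

When firms differ, a type's place in the search order depends on all the subsidy schedules, and these schedules may have jumps. Theorem 1 still gives their shape. To pin them down we use a condition on each firm separately.

**Definition 4.** Firm $j$ is *regular* if $F_j$ has a continuous density $f_j$ on $[\underline t_j,1]$ and
$$g_j(t)=\frac{t^2f_j(t)}{(t-\underline t_j)H_j(t)}\quad\text{is decreasing on }(\underline t_j,1].$$

A firm with a continuous density is regular in each of the following cases:

- $tf(t)$ is decreasing on $[\underline t,1]$;
- $f$ is decreasing on $[\underline t,1]$ and $\underline t\ge1/2$;
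- $F$ is uniform and $\underline t\ge1/5$ (here the condition reads $t-t^3\le2\underline t$).

Let $\alpha_j=W(u)\prod_{i\ne j}H_i(\underline t_i)$, which is a lower bound on $A_j$. We say that *full reimbursement is expensive* if
$$1-p_jc_j<(1-\underline t_j)\,\alpha_j\quad\text{for all }j.\tag{8}$$
When $W(u)>0$, this holds whenever all $p_jc_j\ge1$.

**Theorem 3 (Heterogeneous firms).** *Let outside options be dispersed with $\Pr(\omega=0)>0$, and let the $n\ge2$ firms have arbitrary primitives.*

1. *If full reimbursement is expensive, a refined equilibrium exists, and in every refined equilibrium all types above $\underline t_j$ separate.*
2. *If all firms are regular, two refined equilibria with the same upper cutoffs $(\bar t_j)_j$ have the same outcome.*

*Under both conditions there is exactly one refined outcome.*

To prove part 2, take two such equilibria and mark the second by tildes. Both are SIS by Theorem 1. Define
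$$\delta_j(k)=\ln H_j(\phi_j(k))-\ln H_j(\tilde\phi_j(k)),\qquad \Lambda_j=\ln A_j-\ln\tilde A_j.$$
Here $\Lambda_j$ is the change in the attention available to firm $j$, and $\delta_j$ is the change in the attention it leaves to others. Regularity signs the relation between the two.

**Lemma 5.** *Under the hypotheses of part 2, each $\delta_j$ is absolutely continuous, and $\int_0^u\Lambda_j\delta_j'\,dk<0$ unless $\delta_j\equiv0$.*

By (3), $\Lambda_j=\sum_{i\ne j}\delta_i$, and every $\delta_j$ vanishes at $0$ and at $u$. Therefore
$$\sum_j\int_0^u\Lambda_j\delta_j'\,dk=\sum_{i<j}\int_0^u(\delta_i\delta_j)'\,dk=0.$$
Lemma 5 forces $\phi_j=\tilde\phi_j$ for all $j$. The policies then agree, and by (4) so do profits up to $\bar t_j$. In a pool at the cap, attention is $U_j(\bar t_j)/(\bar t_j-p_jc_j)$, so it agrees as well. This proves part 2.

## 6 Concluding Remarks

Among identical firms, the prediction of CIL does not need a symmetry assumption once outside options are even slightly dispersed. In the benchmark itself it can fail, because a better reputation is worthless to a firm until it overtakes a rival. Dispersion also delivers a unique prediction for regular heterogeneous firms when full reimbursement is expensive.

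Three questions remain open. We do not know whether regularity is needed in Theorem 3. When heterogeneous firms use the full subsidy, we reduce uniqueness to that of the $n$ upper cutoffs, but we settle neither this nor existence. Finally, we have not characterized the priors for which the benchmark itself has a unique refined outcome.

## Appendix A: Omitted proofs for Section 3

### A.1 Proof of Lemma 1

*Part 1.* Suppose $t_0>\underline t$, and choose $s$ with $\underline t<ps<\min\{t_0,pc\}$. Then $\tau(s)>\underline t$ and $c-s<u\underline t$, so $k(s)<u$. By (1), $q(s)>0$, which contradicts $U(t_0)=0$.

*Part 2.* Let $t>t_0$ and $p\sigma(t)<ps'<t$, with $s'\le c$. For $t'\in[ps',t)$, the tangent inequality gives
$$U(t')\ge U(t)\,\frac{t'-p\sigma(t)}{t-p\sigma(t)}>U(t)\,\frac{t'-ps'}{t-ps'}.$$
Hence $\theta(t',s')>\theta(t,s')$, and (R1) yields:

> ($*$) If type $t$ strictly gains from $s'$ under some belief and optimal response, then $\tau(s')\ge t$.

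Now fix $s\in[\sigma(t),c)$. The claim is trivial if $ps\ge t$. Otherwise take $s'\in(s,c)$ with $ps'<t$. By (1), any belief at $s'$ with mean at least $t$ brings attention at least $a((c-s)/t)$.

Suppose $(t-ps')\,a((c-s)/t)>U(t)$. Then ($*$) shows that the equilibrium belief has mean at least $t$, so $s'$ is a profitable deviation. The reverse weak inequality therefore holds, and we let $s'\downarrow s$.

*Part 3.* Since $U$ is $1$-Lipschitz, it suffices to show $U(1)\ge1-pc$. Suppose not. Every $t<1$ close to $1$ then has $U(t)<t-pc$ and $\sigma(t)<c$. Inspecting a free firm first is an optimal response, so ($*$) gives $\tau(c)\ge t$. Thus $\tau(c)=1$. Rivals' posteriors are almost surely below one, so (R2) gives $q(c)=1$, a contradiction. ∎

### A.2 Proof of Theorem 1, part 1

Suppose firm $j$ has an interior pool at $s$. Up to a null set, the pool is an interval with top type $b$ and mean $\tau<b$. Left-continuity gives $\sigma(b)=s$. Put $k=(c-s)/\tau$ and $k'=(c-s)/b<k$. Positive attention implies $W(k)>0$, so $k\le u$. Lemma 1(2) and (1) give
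$$q_j(s)\ge a_j(k')\ge a_j(k)\ge q_j(s).$$
With dispersed outside options the middle inequality is strict, a contradiction.

Suppose instead that rival $i$ has the same primitives and strategy. From $ps\le\tau$ and $k\le u$ we get $\tau\ge\underline t$, so $b>\underline t$. Firm $i$'s types above $\underline t$ earn positive profit by Lemma 1(1). Hence $s$ is also an interior pool for $i$, with the same $k$.

The display now gives $q_j(s)=a_j(k)$ and $q_i(s)=a_i(k)$. So each of the two firms, when it offers $s$, is almost surely inspected whenever $u-\omega\ge k$ and no rival with cost per match below $k$ matches. With positive probability, $u-\omega\ge k$, both firms offer $s$, both match, and no other firm matches. Both would then be inspected, although search ends at the first match. ∎

### A.3 Proof of Lemma 2

Let $\bar t=\sup\{t>t_0:\sigma(t)<c\}$. The set is nonempty because $p\sigma(t)<t$ and $t_0\le\underline t<\min\{pc,1\}$. Without interior pools, $\sigma$ is strictly increasing on $(t_0,\bar t]$.

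Almost every type $t$ in this interval is therefore revealed and receives positive attention. This requires $c-ut\le\sigma(t)<t/p$, so $t>\underline t$. Hence $t_0=\underline t$, and the firm plays an SIS policy.

Types below $\underline t$ offer less than $\underline t/p$ and almost surely induce a posterior mean of at most $\underline t$. Their cost per match thus exceeds $u$. It follows that $a_j=A_j$ on $(0,u]$.

Since $A_j$ is continuous, (1) gives $U'=A(\kappa)$ almost everywhere, and left-continuity extends this to all of $(\underline t,\bar t]$. The rest of (4) is (2). Inequality (5) is Lemma 1(2) with $s=c-kt$, extended to $k=0$ by continuity. ∎

### A.4 Proof of Lemma 3

Let firms $1$ and $2$ have the same primitives, and suppose $U_1>U_2$ somewhere. Put $z=\min\{\bar t_1,\bar t_2\}$.

*Step 1: if $\bar t_1<\bar t_2$, then $U_1\le U_2$ on $[z,1]$.* On this interval $U_1(t)=(t-pc)q_1(c)$. If $\bar t_2=1$, apply Lemma 1(3). Otherwise $\tau_2(c)>\tau_1(c)$. Consider the event that no third firm with a full subsidy and posterior at least $\tau_2(c)$ matches. By (R2), firm $2$ at $c$ is inspected on this event, and firm $1$ at $c$ is inspected only on it. So $q_2(c)\ge q_1(c)$, which proves the step.

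*Step 2: $U_1>U_2$ somewhere in $(\underline t,z]$.* If $\bar t_1<\bar t_2$, this follows from Step 1. Otherwise $\sigma_1\le c=\sigma_2$ above $z$, so $U_1/U_2$ is decreasing on $[z,1]$ by (2).

*Step 3: contradiction.* Choose $\lambda>1$ such that $U_1-\lambda U_2$ has a positive maximum on $[\underline t,z]$, attained at $t$. Then $U_1'(t)\ge\lambda U_2'(t)>U_2'(t)$.

The function $Q(k)=W(k)\prod_iH_i(\phi_i(k))$ is decreasing, and (4) gives $U_j'(t)=Q(\kappa_j(t))/H(t)$ for $j=1,2$. Hence $k:=\kappa_1(t)<\kappa_2(t)$.

We claim that $\phi_2(k)\le t$. If $t=z$, Step 1 forces $z=\bar t_2$, and the claim is immediate. If $t<z$, maximality gives $\lambda U_2'(t+)\ge U_1'(t+)\ge U_1'(t)$. Then
$$t-p\sigma_2(t+)=\frac{U_2(t)}{U_2'(t+)}<\frac{U_1(t)}{U_1'(t)}=t-p\sigma_1(t).$$
So every type of firm $2$ above $t$ offers more than $\sigma_1(t)$, and $\kappa_2<k$ above $t$. This proves the claim.

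Finally, (5) gives
$$U_2(t)\ge m(t,k)\frac{Q(k)}{H(\phi_2(k))}\ge m(t,k)\frac{Q(k)}{H(t)}=U_1(t),$$
a contradiction. Exchanging the two firms completes the proof. ∎

## Appendix B: Omitted proofs for Section 4

### B.1 Proof of Lemma 4

*Part 1.* Take a grid $t_i=\underline t+i\Delta$ on $[\underline t,1]$, and start from $v_0=0$ and $k_0=u$. Set $v_{i+1}=v_i+\Delta B(t_i,k_i)$, and let $k_{i+1}$ be the least $k\in[0,u]$ with $\Pi(t_{i+1},k)\ge v_{i+1}$.

Inductively $\Pi(t_i,k_i)\ge v_i\ge0$. Moreover $m(t_i,k_i)\ge0$, because $B>0$ for $k<u$ and $m(t_i,u)\ge0$. Therefore
$$\Pi(t_{i+1},k_i)\ge\big(m(t_i,k_i)+\Delta\big)B(t_i,k_i)\ge v_{i+1}.$$
So $k_{i+1}$ exists and $k_{i+1}\le k_i$.

Let $\Delta\to0$. By Helly's selection theorem, a subsequence of the step functions $(k_i)$ converges to a decreasing left-continuous $\kappa$ at its continuity points. By bounded convergence, the values $v_i$ converge to $V(t)=\int_{\underline t}^tB(x,\kappa(x))\,dx$. Both inequalities in (6) pass to the limit at continuity points, and they extend to all $t$ by left-continuity.

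If $V(t)=0$ for some $t>\underline t$, then $\kappa=u$ on $(\underline t,t]$. But then (6) gives $V(t)\ge\Pi(t,k)>0$ for $k$ just below $u$, a contradiction.

*Part 2.* If the claim fails, then for some $\lambda>\gamma$ the function $V-\lambda\tilde V$ has a positive maximum at some $t>\underline t$. Comparing left derivatives gives
$$\gamma\tilde B(t,\kappa(t))\ge B(t,\kappa(t))\ge\lambda\tilde B(t,\tilde\kappa(t)).$$
The middle term is positive because $V(t)>0$. Hence $\kappa(t)<\tilde\kappa(t)$. By (6),
$$V(t)\le\Pi(t,\kappa(t))\le\gamma\tilde\Pi(t,\kappa(t))\le\gamma\tilde V(t),$$
a contradiction. ∎

### B.2 Supporting beliefs

**Lemma 6.** *Fix a profile of SIS policies. For each firm, let $U$ be a convex function that vanishes exactly on $[0,\underline t]$, satisfies (4), and satisfies (5) whenever $\phi(k)=t$. Suppose that one of the following holds:*

- *all upper cutoffs equal $1$;*
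- *firms and policies are identical, $\bar t<1$, and $U(t)=(t-pc)q^{\rm pool}(\bar t)$ on $[\bar t,1]$.*

*Then the policies are part of a refined equilibrium with these profit functions.*

*Proof.* Let the consumer follow the index rule and (R2), break remaining ties uniformly, and stop when indifferent. We specify beliefs in three ranges.

*Subsidies $s\le\underline t/p$.* Use Bayes' rule at $0$, and believe type $\underline t$ otherwise. Attention is zero, and $\theta(\underline t,s)=0$ is minimal.

*The subsidy $c$, when $\bar t<1$.* Use Bayes' rule. Attention is $q^{\rm pool}(\bar t)$ by (7). The line $(t-pc)q^{\rm pool}(\bar t)$ supports $U$, so no type gains.

*All other subsidies.* Believe the type $y=\max\{t\in(\underline t,\bar t]:\sigma(t)\le s\}$. This agrees with Bayes' rule on the separating branch. We have $\sigma(y)\le s$, and if $y<1$ also $s\le\sigma(y+)<y/p$.

If $ps=1$, only type $1$ can offer $s$, and it earns zero. Otherwise $ps<y$. By (2), the line through $(ps,0)$ and $(y,U(y))$ supports $U$ on $[0,1]$, so $y$ minimizes $\theta(\cdot,s)$.

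The cost per match $k=(c-s)/y$ satisfies $k\le\kappa(y)$ and $\phi(k)=y$. Attention is $A(k)$. (If $k=0$, all upper cutoffs equal $1$ and $A(0)=1$.) By (5), $q(s)\le\theta(y,s)\le\theta(t,s)$ for every $t$, so no type gains.

By (4) and the formula for the pool, each type's prescribed offer earns $U(t)$. Every belief is carried by types that choose $s$ or by a minimizer of $\theta(\cdot,s)$, so (R1) holds. ∎

### B.3 Proof of Theorem 2

*Existence.* If $\kappa(t)=0$, then (6) gives
$$0<V(t)\le(t-pc)H(t)^{n-1}\le(t-pc)q^{\rm pool}(t),$$
so $t\ge t^*$. Thus $\kappa>0$ below $t^*$, and by left-continuity $V=m(t,\kappa)V'$ on $(\underline t,t^*]$.

It follows that $p\sigma^*$ is the tangent intercept of $V$. The slope $V'=W(\kappa)H^{n-1}$ is strictly increasing, so $\sigma^*$ is SIS. The function $U^*$ is continuous by the choice of $t^*$. It is convex because $V'(t^*)\le H(t^*)^{n-1}\le q^{\rm pool}(t^*)$. Finally, $A(k)=B(t,k)$ whenever $\phi(k)=t$, so (6) supplies the remaining hypotheses of Lemma 6.

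*Uniqueness.* Take a refined equilibrium without interior pools. By Theorem 1, all firms share $U$, $\kappa$ and an upper cutoff $z$. For $k\le\kappa(t)$ we have $A(k)\ge B(t,k)$, with equality at $k=\kappa(t)$. By (4) and (5), $(U,\kappa)$ is a least-cost solution on $[\underline t,z]$. Lemma 4 gives $U=V$ there.

If $z<1$, all firms receive the same attention at $c$, so $U(z)=(z-pc)q^{\rm pool}(z)$ by (7). If $z=1$, Lemma 1(3) gives $U(z)\ge(z-pc)q^{\rm pool}(z)$.

Since $\sigma\le c$, equation (2) shows that $U(t)/(t-pc)$ is decreasing above $pc$. For $pc<t<z$ we obtain
$$\frac{V(t)}{t-pc}\ge q^{\rm pool}(z)>q^{\rm pool}(t).$$
Hence $z=t^*$ and $U=U^*$. Conversely, the reasonable outcome has no interior pool. Parts 1 and 2 now follow from Theorem 1(1).

*Part 3.* Suppose $W\le\gamma\tilde W$ on $[0,u]$ with $\gamma\ge1$. We show that $U^*\le\gamma\tilde U^*$. Up to $\min\{t^*,\tilde t^*\}$ this is Lemma 4(2). If $\tilde t^*\le t^*$, then $U^*/\tilde U^*$ is decreasing above $\tilde t^*$ by (2). If $t^*<\tilde t^*$, then for $t\ge t^*$,
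$$U^*(t)=(t-pc)q^{\rm pool}(t^*)\le(t-pc)q^{\rm pool}(\tilde t^*)\le\tilde U^*(t),$$
because offering $c$ is feasible in the second market. Apply this comparison in both directions, using $1-\varepsilon\le W\le1$. ∎

### B.4 Proof of Proposition 1

We have $p(c-u)<\underline t$ because $\underline t<1$. Fix
$$\max\{0,p(c-u)\}<x_1<\dots<x_n<\underline t.$$
Let firm $j$ offer $s_j=x_j/p$ if $t\ge x_j$, and zero otherwise. Off the path, the consumer believes type $x_j$ after a subsidy below $s_j$, and type $1$ after a subsidy above it. Put
$$k_j=\frac{c-s_j}{\mathbb E[t\mid t\ge x_j]},\qquad q_j=\prod_{i>j}H(x_i).$$
Then $k_1>\dots>k_n$. Suppose that
$$k_1<u\qquad\text{and}\qquad(1-pc+pk_i)\,q_i<(1-x_j)\,q_j\quad\text{for all }j<i.\tag{9}$$

Subsidies below $s_j$ have cost per match above $u$ and are ignored. The subsidy $s_j$ receives attention $q_j$, so the prescribed profit is $U_j(t)=(t-x_j)^+q_j$. The off-path beliefs minimize $\theta(\cdot,s)$. Indeed, below $s_j$ we have $\theta(x_j,s)=0$, and above $s_j$ the ratio $(t-x_j)/(t-ps)$ is decreasing in $t$.

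It thus suffices to check that type $1$ does not gain from any $s>s_j$. Its cost per match would be $c-s<k_j$. Let $i\ge j$ be the largest index with $c-s\le k_i$. Attention is then at most $q_i$. If $i=j$, the firm pays more without gaining attention. If $i>j$, it earns at most $(1-pc+pk_i)q_i<U_j(1)$. Condition (R2) holds because all beliefs at $c$ coincide. So (9) yields a refined equilibrium.

Let $F$ mix the uniform distributions on $[0,\varepsilon]$, $[1-\varepsilon,1]$ and $[0,1]$ with weights $1-\varepsilon-\varepsilon^2$, $\varepsilon$ and $\varepsilon^2$. As $\varepsilon\to0$, we have $q_j\to1$ and $k_j\to c-s_j$. In the limit (9) becomes $c-s_1<u$ and $1-x_i<1-x_j$, both of which hold.

Fix $\varepsilon$ small enough that (9) holds. It continues to hold for all nearby $(x_1,\dots,x_n)$, and distinct vectors give distinct outcomes. ∎

## Appendix C: Omitted proofs for Section 5

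### C.1 The inverse of an SIS policy

For any SIS policy, $k\phi(k)$ is increasing. To see this, let $k<k'$. The claim is clear if $\phi(k')=\phi(k)$. Otherwise take $\phi(k')<x<y<\phi(k)$. Since $t\kappa(t)=c-\sigma(t)$ is decreasing,
$$ky\le y\kappa(y)\le x\kappa(x)\le k'x.$$
Now let $y\uparrow\phi(k)$ and $x\downarrow\phi(k')$.

Consequently $\phi$ is locally Lipschitz on $(0,u]$. Being monotone and continuous, it is absolutely continuous on $[0,u]$. Moreover,
$$0\le-k\phi'(k)\le\phi(k)\ \text{ a.e.},\qquad k\phi(k)\le u\underline t.\tag{10}$$

For $k<u$ we have $\phi(k)>\underline t$ and $k\le\kappa(\phi(k))$. Equality holds wherever $\phi'(k)\ne0$, because $\phi$ is constant on $[k,\kappa(\phi(k))]$.

If in addition $\phi(k)<\bar t$, then $k\ge\kappa(\phi(k)+)$. Taking right limits in (4) and using $A\le1$ gives
$$m(\phi(k),k)\ge U(\phi(k))>0.\tag{11}$$

### C.2 Proof of Lemma 5

Fix a firm. Let $Z=\ln H$ and $e(t)=tZ'(t)=(t-\underline t)g(t)$. Since $Z$ is continuously differentiable on $[\underline t,1]$, the function $\delta$ is absolutely continuous.

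We have $\delta(0)=\delta(u)=0$, and $\delta'=0$ almost everywhere on $\{\delta=0\}$. Exchanging the two equilibria leaves $\Lambda\delta'$ unchanged. It therefore suffices to prove $\int_{k_1}^{k_2}\Lambda\delta'\,dk<0$ for each component $(k_1,k_2)$ of $\{\delta>0\}$.

On such a component write $x=\tilde\phi(k)<y=\phi(k)$, so that $\delta=Z(y)-Z(x)$. Abbreviate $m(w)=m(w,k)$. By (10) and (11),
$$0<\tilde U(x)\le m(w)<w-\underline t\qquad\text{for }x\le w<y.\tag{12}$$

*Step 1: replacing attention by break-even attention.* Define
$$\hat\Lambda=\ln\frac{U(y)}{m(y)}-\ln\frac{\tilde U(x)}{m(x)}.$$
By (4), (5) and Section C.1, $U(y)/m(y)\ge A(k)$, with equality where $y'\ne0$. The same holds in the second equilibrium. So $\Lambda\ge\hat\Lambda$ where $y'<0$, and $\Lambda\le\hat\Lambda$ where $x'<0$. Since $\delta'=Z'(y)y'-Z'(x)x'$,
$$\Lambda\delta'\le\hat\Lambda\delta'\quad\text{a.e.}\tag{13}$$
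For the same reason, $\frac{d}{dk}\ln U(y)=y'/m(y)$ almost everywhere, and likewise for $x$. Also $\frac{d}{dk}m(y,k)=(1+pk)y'+py$. Hence
$$\hat\Lambda'=p\left[\frac{x+kx'}{m(x)}-\frac{y+ky'}{m(y)}\right].$$

*Step 2: an identity.* Define
$$J=\int_x^y\frac{pk}{m(w)}\big(Z(y)-Z(w)\big)\,dw.$$
Using $\partial_k(k/m(w))=(w-pc)/m(w)^2$, we get
$$\frac{J'}p=ky'Z'(y)\int_x^y\frac{dw}{m(w)}-\frac{kx'\delta}{m(x)}+\int_x^y\frac{(w-pc)(Z(y)-Z(w))}{m(w)^2}\,dw.$$
The terms in $x'$ cancel in $\delta\hat\Lambda'+J'$. Put $\rho=-ky'/y$, which lies in $[0,1]$ by (10). Since $\partial_w(w/m(w))=-pc/m(w)^2$,
$$\frac{\delta\hat\Lambda'+J'}{p}=\Gamma_0+\rho\left[\frac{y\delta}{m(y)}-e(y)\int_x^y\frac{dw}{m(w)}\right],$$
where
$$\Gamma_0=\int_x^y\frac{pc\,(Z(w)-Z(x))+w\,(Z(y)-Z(w))}{m(w)^2}\,dw>0.$$
Integration by parts gives
$$\int_x^y\frac{pc\,(Z(w)-Z(x))}{m(w)^2}\,dw=-\frac{y\delta}{m(y)}+\int_x^y\frac{e(w)}{m(w)}\,dw.$$
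Therefore $(\delta\hat\Lambda'+J')/p=(1-\rho)\Gamma_0+\rho\Gamma_1$, where
$$\Gamma_1=\int_x^y\frac1{m(w)}\left[\frac{w}{m(w)}\big(Z(y)-Z(w)\big)-\big(e(y)-e(w)\big)\right]dw.$$

*Step 3: positivity.* Let $x\le w<y$. Since $g$ is decreasing,
$$e(y)-e(w)\le g(y)(y-w)$$
and
$$Z(y)-Z(w)=\int_w^yg(v)\frac{v-\underline t}{v}\,dv\ge g(y)(y-w)\frac{w-\underline t}{w}.$$
By (12), $w/m(w)>w/(w-\underline t)$. Together these give $\Gamma_1>0$. Thus $\delta\hat\Lambda'+J'>0$ almost everywhere. By (13),
$$\Lambda\delta'\le(\delta\hat\Lambda+J)'-(\delta\hat\Lambda'+J').\tag{14}$$

*Step 4: the endpoints.* The function $\delta\hat\Lambda+J$ is locally Lipschitz on $(k_1,k_2)$. At an endpoint below $u$, the types $x$ and $y$ have a common limit above $\underline t$, and (12) keeps the margins away from zero. So $\delta\hat\Lambda+J\to0$ there.

Suppose $k_2=u$. We have
$$J\le pk\,\delta\int_x^y\frac{dw}{m(w)}\le\delta\ln\frac{m(y)}{m(x)},$$
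and hence $\delta\hat\Lambda+J\le\delta\ln\big(U(y)/\tilde U(x)\big)$. By (10),
$$U(y)\le y-\underline t\le\frac{\underline t(u-k)}{k}.$$
Since $0<m(x)=(1+pk)(x-\underline t)-p\underline t(u-k)$, we also have
$$\tilde U(x)\ge\alpha(x-\underline t)\ge\frac{\alpha p\underline t(u-k)}{1+pk}.$$
Here $\alpha>0$ because $\Pr(\omega=0)>0$. The ratio $U(y)/\tilde U(x)$ is thus bounded above near $u$, while $\delta\to0$. So $\limsup_{k\uparrow u}(\delta\hat\Lambda+J)\le0$.

Integrate (14) over compact intervals that increase to $(k_1,k_2)$. In the limit the first term on the right contributes at most zero. The subtracted term has a strictly positive integral by Step 3. Hence $\int_{k_1}^{k_2}\Lambda\delta'\,dk<0$. ∎

### C.3 Proof of Theorem 3, part 1

Every refined equilibrium is SIS by Theorem 1. By (4) and convexity, $U_j'\ge\alpha_j$ above $\underline t_j$. Then (8) gives $U_j(1)>1-p_jc_j$. This rules out a pool at $c_j$, so $\bar t_j=1$.

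For existence, use (8) to choose $\eta>0$ such that $1-p_jc_j+p_j\eta\le(1-\underline t_j)\alpha_j$ for all $j$. Let $\Phi$ be the set of profiles $(\phi_j)_j$ in which each $\phi_j:[0,u]\to[\underline t_j,1]$ is decreasing and $(1/\eta)$-Lipschitz. This set is nonempty, convex, and compact in the uniform norm.

*A map from $\Phi$ to itself.* Given $\phi\in\Phi$, put
$$B_j(k)=W(k)\prod_{i\ne j}H_i(\phi_i(k)).$$
This is a strictly decreasing attention schedule with values in $[\alpha_j,1]$. By Lemma 4 it has a least-cost solution $(V_j,\kappa_j)$. The solution is unique because $V_j$ is unique and $V_j'=B_j(\kappa_j)$. By (6),
$$(1-\underline t_j)\alpha_j\le V_j(1)\le1-p_jc_j+p_j\kappa_j(1),$$
so $\kappa_j\ge\eta$. Hence $V_j=m(t,\kappa_j)V_j'$ throughout.

Put $\sigma_j(t)=c_j-t\kappa_j(t)<c_j$. Then $p_j\sigma_j$ is the tangent intercept of $V_j$, so $\sigma_j$ is increasing and $\kappa_j$ is strictly decreasing. In turn $V_j'$ and $\sigma_j$ are strictly increasing. Thus $\sigma_j$, extended by zero, is an SIS policy with upper cutoff $1$.

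Let $\psi_j$ be its inverse as in (3). It equals $1$ on $[0,\eta]$, so by (10) it is $(1/\eta)$-Lipschitz. Therefore $\psi\in\Phi$.

*Continuity.* Let $\phi^N\to\phi$. Then $B_j^N/B_j\to1$ uniformly, so $V_j^N\to V_j$ by Lemma 4(2). By convexity, the derivatives converge almost everywhere. Since $B_j$ is continuous and strictly decreasing, $\kappa_j^N\to\kappa_j$ almost everywhere. Since $\kappa_j$ is strictly decreasing, (3) gives $\psi_j^N\to\psi_j$ pointwise. The common Lipschitz bound makes this convergence uniform.

By Schauder's theorem, a continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point. At a fixed point of $\phi\mapsto\psi$ we have $B_j=A_j$ for all $j$, so (6) gives (4) and (5). Lemma 6 then provides a refined equilibrium. ∎
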